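# SHARP MINIMAX RESULTS FOR INTEGRALS OF ANALYTIC PROCESSES UNDER RANDOM AND SEQUENTIAL SAMPLING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The integral over $]-1,1[$ of an analytic process of class $\mathbf H^p$, $1<p\le\infty$, is estimated from $N$ observations. For the best fixed design, the minimax mean squared error is known to be of order $N^{1/q}e^{-2\pi\sqrt{N/q}}$, where $1/p+1/q=1$.

We show that no fixed design has the optimal order, and we find the minimax risk over all designs, random or sequential, and all estimators. For $p\ge2$ it is equivalent to $(8\pi^3/e)(16qN)^{1/2-1/p}e^{-2\pi\sqrt{N/q}}$. For $1<p<2$ its exact order is $e^{-2\pi\sqrt{N/q}}$. Unbiased linear estimators with positive weights attain these rates. When the design may depend on the covariance, the first formula holds, with its constant, for every $p>1$.

## 1. INTRODUCTION

To estimate the integral of a stochastic process from finitely many observations, one must choose both the observation times and the estimator. How small can the mean squared error be made when neither choice is restricted?

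For processes of finite regularity in quadratic mean the error decreases like a power of the sample size; see Sacks and Ylvisaker (1966) and Benhenni and Cambanis (1992). Benhenni and Istas (1998) introduced the classes $\mathbf H^p$ of analytic processes and studied
$$I(X)=\int_{-1}^1\phi(t)X(t)\,dt .$$
They proved that, for a fixed design, the minimax risk equals the squared error of the best quadrature formula on the unit ball of the Hardy space $H^p$. Neither non-linear estimators nor knowledge of the covariance reduce it. Let $1/p+1/q=1$ and $\phi\equiv1$. From the bounds of Newman (1979) they deduced that, for finite $p$, the risk $d_N^*$ of the best fixed design satisfies
$$\tfrac49e^{-12\sqrt{N/q}}\le d_N^*\le121\,e^{-\sqrt{N/q}} .$$

The deterministic theory gives more. Andersson (1980) found the constant in the exponent, and Andersson and Bojanov (1984) found the exact order of the optimal quadrature error. Their theorem yields
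$$d_N^*\asymp N^{1/q}e^{-2\pi\sqrt{N/q}}. \tag{1.1}$$
Related bounds for fixed nodes in weighted Hardy spaces are due to Sugihara (1997) and to Goda, Kazashi and Tanaka (2024).

Can (1.1) be improved by drawing the sampling points at random, by choosing them sequentially, or by fitting them to the covariance? If so, what is the true minimax risk? To our knowledge these questions have not been answered. Put
$$\rho_N=\frac{8\pi^3}{e}\,\phi(1)\phi(-1)\,(16qN)^{\frac12-\frac1p}\,e^{-2\pi\sqrt{N/q}} . \tag{1.2}$$
Our main result, Theorem 4.1, states that the minimax risk $s_N$ over all procedures using $N$ observations satisfies
$$s_N\sim\rho_N\quad(2\le p\le\infty),\qquad s_N\asymp e^{-2\pi\sqrt{N/q}}\quad(1<p<2).$$
Thus (1.1) can be divided by $N^{\min(1/2,\,1/q)}$, and by no more. We do not determine the asymptotic constant of $s_N$ for $1<p<2$.

Theorems 3.1 and 3.2 give lower and upper bounds for linear estimators. Sequential designs and non-linear estimators are treated in Section 4. Theorem 5.1 shows that, when the design is fitted to a known covariance, the maximal risk is equivalent to $\rho_N$ for all $1<p\le\infty$. The estimators are constructed in Section 6.

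## 2. NOTATIONS AND DEFINITIONS

Throughout, $1<p\le\infty$ and $\Omega$ is the open unit disc. The weight $\phi$ is analytic and without zeros near $\overline\Omega$, and positive on $[-1,1]$. Positive constants $c,C$ depend only on $p$ and $\phi$ unless otherwise stated, and $N$ is large.

The class $\mathbf H^p$ consists of the second order processes that are analytic in quadratic mean on $\Omega$, real on $]-1,1[$, and satisfy
$$\sup_{r<1}\frac1{2\pi}\int_{-\pi}^{\pi}\big(\mathbb E|X(re^{i\theta})|^2\big)^{p/2}d\theta\le1 .$$
For $p=\infty$ the condition is $\sup_\Omega\mathbb E|X|^2\le1$. We use the version of $X$ given by its Taylor series. By monotone convergence its paths belong almost surely to $H^{\min(p,2)}$. They therefore have nontangential boundary values and are integrable on $]-1,1[$ (Duren (1970), Ch. 2 and 3).

DEFINITION 2.1. A *procedure* chooses at most $N$ points of $]-1,1[$ one after another and then returns an estimate $\alpha_N(X)$. Each point, and the estimate, is a measurable function of the preceding observations and of a random seed independent of $X$. The minimax risk is
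$$s_N=\inf_{\alpha_N}\ \sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\alpha_N(X)\big)^2 .$$
For a fixed design $T$ of $N$ distinct points, $r(X,T)$ is the least mean squared error of a linear combination of the $X(t)$, $t\in T$. The risk for known covariance is
$$k_N=\sup_{X\in\mathbf H^p}\ \inf_T\ r(X,T).$$

We work in the strip $S=\{|\operatorname{Im}w|<\pi/2\}$, which $z(w)=\tanh(w/2)$ maps onto $\Omega$. Write $g^+(x)=g(x+i\pi/2)$ for boundary values, and set
$$Y=X(z)\,(z')^{1/p},\qquad \omega=\phi(z)\,(z')^{1/q},\qquad \sigma(x)^2=\mathbb E|Y^+(x)|^2 .$$
Observing $X$ on $]-1,1[$ amounts to observing $Y$ on $\mathbb R$, and we identify the two processes. By a change of variable and Fatou's lemma,
$$I(X)=\int_{\mathbb R}\omega Y,\qquad \|\sigma\|_{L^p(\mathbb R)}\le\pi^{1/p}. \tag{2.1}$$
Conversely, suppose that $Y$ is analytic on $S$, real on $\mathbb R$ and continuous in quadratic mean on $\overline S$, and that $\mathbb E|X|^2$ is bounded. Then the inequality in (2.1) implies $X\in\mathbf H^p$.

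On the real line $\omega(x)\asymp e^{-|x|/q}$. The function
$$Q=-\log|\omega^+|=q^{-1}\log\cosh x-\log|\phi(z^+)|$$
has bounded first and second derivatives, and
$$Q(x)=\frac{|x|-\log2}{q}-\log\phi(\pm1)+O(e^{-|x|}),\qquad x\to\pm\infty .$$
Define
$$\lambda=\pi\sqrt{N/q}-\tfrac12\log\big(4^{1/q}\phi(1)\phi(-1)\big),\qquad \ell=q\lambda,\qquad b=\ell^{1/4}.$$
Integrating the expansion of $Q$ gives, uniformly for bounded $\delta$,
$$\int_{\mathbb R}(\lambda+\delta-Q)_+=\pi^2N+2\delta\ell+O(1). \tag{2.2}$$
Since $\ell\sim\pi\sqrt{qN}$, we also have
$$\rho_N\sim\frac{4\pi^2}{e}\,\pi^{2/p}(2\ell)^{1-2/p}e^{-2\lambda}. \tag{2.3}$$

Both bounds use a second change of variable. For real $v$ let
$$\Phi_v(w)=\frac1\pi\int_{\mathbb R}v(y)\tanh(w-y)\,dy,\qquad 
\mathcal Hv(x)=\frac2\pi\int_0^\infty\frac{v(x-t)-v(x+t)}{e^{2t}-1}\,dt .$$
Note that $|\mathcal Hv|\le C\operatorname{Lip}(v)$.

LEMMA 2.2. *Let $v\in L^1(\mathbb R)$.*

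*(i) If $v\ge0$ and $\int v>0$, then $\Phi_v'>0$ on $\mathbb R$ and $\Phi_v(\pm\infty)=\pm\pi^{-1}\int v$. In the upper half of $S$ we have $|e^{i\Phi_v}|\le1$, and $|e^{i\Phi_v^+}|=e^{-v}$ almost everywhere.*

*(ii) If $v$ is bounded, compactly supported and Lipschitz near $x$, then*
$$\Phi_v^+(x)=iv(x)+\frac1\pi\int v(y)\operatorname{sgn}(x-y)\,dy+\mathcal Hv(x).$$

*(iii) If $v\in C^2$ has compact support, then $\Phi_v'$ is continuous on $\overline S$ and is $O(e^{-2|\operatorname{Re}w|})$. Moreover $(\Phi_v')^+=\frac2\pi v+iv'+\mathcal Hv'$.*

*Proof.* For $0<\tau<\pi/2$, the function
$$P_\tau(x)=\frac1\pi\operatorname{Im}\tanh(x+i\tau)=\frac1\pi\,\frac{\sin2\tau}{\cosh2x+\cos2\tau} \tag{2.4}$$
is the Poisson kernel of the upper edge of the strip $0<\operatorname{Im}w<\pi/2$. Its integral is $2\tau/\pi$. This gives the last two claims of (i), and the others are immediate. Since $\tanh(t+i\pi/2)=\coth t$, (ii) is Plemelj's formula. For (iii), apply the Plemelj–Privalov theorem to $\Phi_v'=\Phi_{v'}$, and use $\tanh'=\cosh^{-2}$ away from the support. □

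## 3. RATES OF CONVERGENCE FOR LINEAR ESTIMATORS

We begin with a Gaussian process that is unfavourable for all designs at once.

THEOREM 3.1. *For $1<p\le\infty$ there are centred Gaussian processes $X_N\in\mathbf H^p$, with nonsingular covariance matrix on every design of size $N$, such that*
$$\inf_Tr(X_N,T)\ge(1-o(1))\rho_N .$$

The rank argument below is related to the Schur product technique of Vybíral (2020). For the Fejér kernel of order $M$, that technique gives the bound $M-N$ (Krieg and Vybíral (2023), Cor. 1). The sharp constant requires twice this amount, which we obtain by strengthening the low frequencies.

*Proof.* Let $M$ be an even integer nearest to $N+\ell/\pi^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. For $\mu\in[\lambda,\lambda+1]$ put
$$v=(\mu-Q)\,\chi\big((\mu-Q)/b\big).$$
The derivatives $v'$ and $v''$ are bounded uniformly in $N$. By (2.2),
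$$\int v=\pi^2N+2(\mu-\lambda)\ell+O(b^2).$$
By continuity we can choose $\mu=\lambda+\frac12+o(1)$ so that $\int v=\pi^2M$. Then $\theta=\Phi_v/M$ maps $\mathbb R$ increasingly onto $]-\pi,\pi[$.

Let $G(t)=\sum_{|k|<M}g_ke^{ikt}$ be a real, centred, stationary Gaussian trigonometric polynomial with
$$\mathbb E|g_k|^2=\gamma_k=(M-|k|)+\ell\,(M-2|k|)_+ .$$
Set $Y=\theta'\,G(\theta)/(2\pi\omega)$. Then $I=g_0$, and $N$ observations of $Y$ amount to the values of $G$ at $N$ distinct points $\theta_j\in\,]-\pi,\pi[$. Their covariance matrix is nonsingular because $M>N$.

*The error.* For real $a_j$ put $\epsilon_k=\delta_{k0}-\sum_ja_je^{ik\theta_j}$. Consider the Hermitian matrix $A=(\epsilon_{k-k'})_{1\le k,k'\le M}$, and write $A=A_0+A_1$, where $A_0$ consists of the two diagonal blocks of size $M/2$. Counting entries gives, in Frobenius norm,
$$\mathbb E\Big(g_0-\sum_ja_jG(\theta_j)\Big)^2=\sum_k\gamma_k|\epsilon_k|^2=\|A\|^2+\ell\|A_0\|^2\ge\|A_1\|^2+\ell\|A_0\|^2 .$$

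The matrix $\mathrm{Id}-A$ has rank at most $N$. Let $\Pi$ be the orthogonal projection onto a subspace of dimension $M-N$ of its kernel. Conjugation by $\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$ changes $A_1$ into $-A_1$, so the positive part of $A_1$ has norm $\|A_1\|/\sqrt2$. Hence
$$M-N=\operatorname{tr}(A\Pi)\le\sqrt{M-N}\,\big(\|A_0\|+\|A_1\|/\sqrt2\big).$$
By the Cauchy–Schwarz inequality, for every $T$,
$$r(Y,T)\ge\frac{M-N}{1/2+1/\ell}\sim\frac{2\ell}{\pi^2}. \tag{3.1}$$

*The normalization.* We have $\operatorname{Im}\theta^+=v/M$ and
$$\sum_{|k|<M}(M-|k|)e^{2kv/M}=\frac{\sinh^2v}{\sinh^2(v/M)}\le M^2\,\frac{\sinh^2v}{v^2}.$$
The second part of $\gamma_k$ contributes at most $\ell M^2e^v$ to $\mathbb E|G(\theta^+)|^2$. Therefore
$$\sigma^2\le e^{2Q}\,\frac{|(\Phi_v')^+|^2}{4\pi^2}\Big(\frac{\sinh^2v}{v^2}+\ell e^v\Big),\qquad |(\Phi_v')^+|\le\frac2\pi v+C .$$
The set $K=\{Q\le\mu-b\}$ contains the support of $v$ and lies in $[-\ell,\ell]$. There are three cases.

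- If $x\in K$ and $v(x)\ge b/2$, then $Q+v\le\mu$ gives $\sigma\le(1+o(1))e^\mu/(2\pi^2)$, uniformly in $x$.
- If $x\in K$ and $v(x)<b/2$, then $Q+v\le\mu-b/2$, so $\sigma\le C\ell e^{\mu-b/2}$.
- If $x$ is at distance $d>0$ from $K$, then $|(\Phi_v')^+|=|\mathcal Hv'|\le Ce^{-2d}$ and $Q\le\mu-b+d+C$. So $\sigma\le C\ell e^{\mu-b-d}$.

It follows that
$$\|\sigma\|_p\le(1+o(1))(2\ell)^{1/p}e^{\lambda+1/2}/(2\pi^2).$$
By Lemma 2.2(iii), the corresponding process on $\Omega$ has bounded variance. Thus $\pi^{1/p}Y/\|\sigma\|_p$ defines an element $X_N$ of $\mathbf H^p$, and (3.1) gives
$$r(X_N,T)\ge(1-o(1))\,\frac{2\ell}{\pi^2}\cdot\frac{4\pi^4\,\pi^{2/p}}{(2\ell)^{2/p}e^{2\lambda+1}} .$$
By (2.3), this is the stated bound. □

The upper bound is attained without sequential choices. A *random rule* is an estimator $\bar L_N(X)=\sum_jc_jX(t_j)$ with at most $N$ terms, whose points and weights are random and independent of $X$. It is *unbiased* if, for each path, its mean is $I(X)$.

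THEOREM 3.2. *There are unbiased random rules with positive weights, depending only on $N$, $p$ and $\phi$, such that*
$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\bar L_N(X)\big)^2\le
\begin{cases}(1+o(1))\rho_N,&2\le p\le\infty,\\ Ce^{-2\pi\sqrt{N/q}},&1<p<2.\end{cases}$$

We deduce this from a more flexible statement, proved in Section 6. Let $J=[-\ell-b,\ell+b]$.

PROPOSITION 3.3. *Let $0<\varepsilon<1$ and $N\ge N(\varepsilon,p,\phi)$. Let $u:J\to[\log\varepsilon,\infty[$ be measurable with $\int_Ju\le\varepsilon|J|$. There is an unbiased random rule with positive weights such that, for all $X\in\mathbf H^p$,*
$$\Big(\mathbb E\big(I(X)-\bar L_N(X)\big)^2\Big)^{1/2}\le e^{2\varepsilon-\lambda}\Big((1+\varepsilon)\frac{4\pi^2}{e}\int_J\sigma^2e^{-2u}\Big)^{1/2}+C_\varepsilon e^{-\lambda-cb}. \tag{3.2}$$
*If $p\le2$, the left side is also at most $C_\varepsilon e^{-\lambda}$.*

*Proof of Theorem 3.2.* Take $u=0$. For $p<2$, take $\varepsilon=1/2$ and use the last assertion. For $p\ge2$, Hölder's inequality and (2.1) give $\int_J\sigma^2\le\pi^{2/p}|J|^{1-2/p}$. Compare (3.2) with (2.3), and let $\varepsilon$ tend to $0$ slowly enough as $N\to\infty$. □

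REMARK 3.4. If $\phi$ is only analytic in $\Omega$, real on $]-1,1[$ and bounded by $1$, then $\phi X\in\mathbf H^p$. The upper bounds for the weight $1$ therefore hold for all such weights.

## 4. RATES OF CONVERGENCE FOR NON-LINEAR AND SEQUENTIAL PROCEDURES

The rules of Theorem 3.2 have the optimal order among all procedures, and the optimal constant when $p\ge2$.

THEOREM 4.1. *As $N\to\infty$,*
$$s_N\sim\rho_N\quad\text{for }2\le p\le\infty,\qquad s_N\asymp e^{-2\pi\sqrt{N/q}}\quad\text{for }1<p<2 .$$

By adding observations that are then ignored, we may assume that a procedure always uses $N$ distinct points. The case $W=0$ of the next lemma is the classical fact that adaptation does not help for Gaussian measures (Traub, Wasilkowski and Woźniakowski (1988), Ch. 6).

LEMMA 4.2. *Let $Y$ and $W$ be independent centred Gaussian processes, each a multiple of an element of $\mathbf H^p$. Let $R_T$ and $R_T'$ be their covariance matrices on $T$. Assume that $R_T$ is always nonsingular, and put $D(T)=\operatorname{tr}(R_T^{-1}R_T')$. The mean squared error of any procedure applied to $Y+W$ is at least*
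$$\mathbb E\big[r(Y+W,T)\,e^{-D(T)/2}\big],$$
*where $T$ is the design that the procedure produces when applied to $Y$.*

*Proof.* Fix the seed. The design is then a function $T(\mathbf y)$ of the vector $\mathbf y$ of observations. Multiplying the successive conditional densities shows that the density of $\mathbf y$ is the centred normal density of covariance $R_{T(\mathbf y)}$, evaluated at $\mathbf y$, when the process is $Y$. For $Y+W$ the same holds with $R_{T(\mathbf y)}+R'_{T(\mathbf y)}$.

Since $(R_T+R_T')^{-1}\le R_T^{-1}$, the ratio of the second density to the first is at least
$$\det(\mathrm{Id}+R_T^{-1}R_T')^{-1/2}\ge e^{-D(T)/2}.$$
Successive Gaussian conditioning also shows that the integral of $Y+W$ has conditional variance $r(Y+W,T(\mathbf y))$ given $\mathbf y$. Integrate over $\mathbf y$ and the seed. □

*Proof of Theorem 4.1.* The upper bounds are Theorem 3.2. For $p\ge2$, the lower bound follows from Theorem 3.1 and Lemma 4.2 with $W=0$.

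It remains to prove $s_N\ge ce^{-2\lambda}$ for $p<2$. We use a process concentrated near an unknown point $y$, together with a weak noise that prevents the procedure from finding $y$. The use of squared Blaschke products with Jensen's inequality comes from the deterministic theory; see Sugihara (1997).

*Step 1. The processes.* Let $\beta\in\,]0,\pi/4]$ be a constant to be fixed in Step 3. In this proof $c$ and $C$ may depend on $\beta$, but $C_0$, $C_1$ and $C_2$ do not. Put
$$\tau_0=\frac\pi2+\frac1N,\qquad\tau_\pm=\frac\pi2\pm\beta,\qquad\nu(x)=\frac{(\ell-|x|)_+}{q},\qquad\kappa_y=\frac{2\beta}\pi\nu(y),$$
and write $\|g\|_\tau^2=\int|g(x+i\tau)|^2dx$.

Let $Z$ and $Z_y$ be independent, centred, stationary Gaussian processes with covariances of the form $(2\pi)^{-1}\int e^{i\zeta t}f(\zeta)\,d\zeta$, where respectively
$$\frac1{f(\zeta)}=\cosh2\tau_0\zeta\qquad\text{and}\qquad\frac1{f(\zeta)}=e^{-2\kappa_y}\cosh2\tau_+\zeta+e^{2\kappa_y}\cosh2\tau_-\zeta .$$
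By Plancherel's theorem, the squared norms of their real reproducing kernel spaces are
$$\|g\|_{\tau_0}^2\qquad\text{and}\qquad e^{-2\kappa_y}\|g\|_{\tau_+}^2+e^{2\kappa_y}\|g\|_{\tau_-}^2 .$$
The variance at height $\tau$ is $(2\pi)^{-1}\int f(\zeta)\cosh2\tau\zeta\,d\zeta$. For $Z_y$, the integrand is at most $1/\cosh(2\beta|\zeta|-2\kappa_y)$ when $\tau=\pi/2$. It is at most $\min(e^{-2\kappa_y},2e^{2\kappa_y-4\beta|\zeta|})$ when $\tau=\tau_-$. Hence
$$\mathbb E|Z^+|^2\le CN,\qquad\mathbb E|Z_y^+|^2\le C,\qquad\mathbb E|Z_y(x+i\tau_-)|^2\le C\ell e^{-2\kappa_y}. \tag{4.1}$$
Set
$$Y_*(w)=c_*N^{-1}e^{-(w/\ell)^2}Z(w),\qquad W_y(w)=c_*e^{-(w-y)^2}Z_y(w).$$
For a small constant $c_*>0$, both $Y_*$ and $Y_*+W_y$ belong to $\mathbf H^p$ for every $y$.

Let $D_y(T)$ be the trace in Lemma 4.2 for the pair $Y_*,W_y$. By independence, $r(Y_*+W_y,T)\ge r(W_y,T)$. Apply the lemma with $W=0$ and with $W=W_y$, and average over $y$. This gives
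$$2s_N\ge\inf_T\Big[r(Y_*,T)+\frac1{2\ell}\int_{-\ell}^{\ell}r(W_y,T)e^{-D_y(T)/2}dy\Big]. \tag{4.2}$$
We may therefore fix $T=\{x_1,\dots,x_N\}\subset\mathbb R$ with $r(Y_*,T)\le e^{-2\lambda}$ and bound the integral.

We shall use the following consequence of the Cauchy–Schwarz inequality. If $g\neq0$ belongs to the reproducing kernel space of a process $Y$ and vanishes on $T$, then, in the norm of that space,
$$r(Y,T)^{1/2}\ge\Big|\int\omega g\Big|\Big/\|g\| . \tag{4.3}$$

*Step 2. Regularity of the design.* Let
$$B(w)=\prod_{j=1}^N\tanh\frac{w-x_j}2,\qquad\Delta(x)=-\log B(x)^2-\nu(x).$$
Since $-\int\log\tanh^2(x/2)\,dx=\pi^2$, we have $\int\Delta=\pi^2N-\ell^2/q=O(\ell)$. The negative part $\Delta_-$ vanishes outside $[-\ell,\ell]$, and
$$\omega B^2\ge ce^{-\lambda-\Delta}\qquad\text{on }[-\ell-2,\ell+2].$$
Define
$$A=\frac1\ell\int\Delta_-,\qquad n(y)=\int_y^{y+1}\Delta_-,\qquad m(y)=1+\int\frac{|\Delta(x)|\,dx}{(1+|x-y|)^{3/2}} .$$
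The identity $|\Delta|=\Delta+2\Delta_-$ and Jensen's inequality give
$$\int_{-\ell}^\ell m\le C_0(A+1)\ell,\qquad\int_y^{y+1}e^{-\Delta}\ge\max\big(e^{n(y)}-1,\ e^{-3m(y)}\big). \tag{4.4}$$

The formula
$$\Big|\tanh\frac{x+i\tau}2\Big|^2=\frac{\cosh x-\cos\tau}{\cosh x+\cos\tau} \tag{4.5}$$
shows that $|B|\le C$ for $|\operatorname{Im}w|\le\tau_0$. Apply (4.3) to $Y_*$ and $g=B^2e^{-(w-y)^2-(w/\ell)^2}$, whose norm is at most $CN$. We obtain $\int_y^{y+1}e^{-\Delta}\le CN$ for $|y|\le\ell+1$. Thus $n\le C\log\ell$ everywhere, and $A\le C\log\ell$.

Let
$$\mathcal G=\{y:\ |y|\le\ell-\sqrt\ell,\ m(y)\le\ell^{1/10}\}.$$
By (4.4) and Markov's inequality, its complement in $[-\ell-1,\ell]$ has measure $O(\ell^{9/10}\log\ell)$. Consequently
$$|\mathcal G|\sim2\ell,\qquad\int_{\mathcal G}n=A\ell-o(\ell). \tag{4.6}$$

In the strip $0<\operatorname{Im}w<\pi/2$, the function $-\log|B|^2$ is the Poisson integral of its boundary values. These are $\nu+\Delta$ on the lower edge and $0$ on the upper edge. Together with (4.5), this gives
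$$\log|B(x+i\tau_\pm)|^2=\pm P_\beta*(\nu+\Delta)(x).$$
The kernel $P_\beta$ has integral $2\beta/\pi$ and is at most $2\beta e^{-2|x|}$, and $\nu$ is $1$-Lipschitz. Hence, for all $x$ and $y$,
$$\big|\log|B(x+i\tau_\pm)|^2\mp\kappa_y\big|\le C_1\beta\,m(y)(1+|x-y|)^{3/2}. \tag{4.7}$$

*Step 3. The error caused by $W_y$.* For $y\in\mathcal G$ take $g=B^2e^{-a(w-y)^2}$ with $a=2+2C_1\beta m(y)$. By (4.7) and the inequality $(1+|t|)^{3/2}\le2+2t^2$, the norm of $g$ in the space of $W_y$ is at most $Ce^{(1+\pi^2)a}$. Also,
$$\int\omega g\ge ce^{-\lambda-a}\int_y^{y+1}e^{-\Delta}.$$
So (4.3) yields
$$r(W_y,T)^{1/2}\ge ce^{-\lambda}\Theta(y),\qquad\Theta(y)=e^{-C_2\beta m(y)}\int_y^{y+1}e^{-\Delta}.$$
By (4.4), we have both
$$\Theta\ge e^{n-C_2\beta m}-1\ge n-C_2\beta m\qquad\text{and}\qquad\Theta\ge e^{-Cm}.$$

Fix $\beta$ so that $C_0C_2\beta\le1/2$. If $A\ge2$, the first bound, (4.4) and (4.6) give
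$$\int_{\mathcal G}\Theta\ge\tfrac12(A-1)\ell-o(\ell)\ge\ell/3 .$$
If $A<2$, the mean of $m$ on $\mathcal G$ is bounded, so the second bound and Jensen's inequality give $\int_{\mathcal G}\Theta\ge c\ell$. In both cases, by the Cauchy–Schwarz inequality,
$$\int_{\mathcal G}r(W_y,T)\,dy\ge c\,\ell e^{-2\lambda}. \tag{4.8}$$

*Step 4. The noise hides $W_y$.* For any vector $\mathbf w$, the quantity $\mathbf w^{\mathsf T}R_T^{-1}\mathbf w$ is the least squared norm, in the space of $Y_*$, of a function with values $\mathbf w$ on $T$. So $D_y(T)$ is at most the expected squared norm of any interpolant of $W_y$.

Put $h=e^{(w/\ell)^2}W_y$ and
$$g(w)=B(w)\sum_{j=1}^N\frac{h(x_j)}{B'(x_j)(w-x_j)} .$$
This function is real on $\mathbb R$, analytic for $|\operatorname{Im}w|<\pi$, and $O(1/|w|)$ at infinity. It equals $h$ on $T$. Thus $e^{-(w/\ell)^2}g$ interpolates $W_y$, and
$$D_y(T)\le CN^2\,\mathbb E\|g\|_{\tau_0}^2 .$$

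For $\operatorname{Im}w=\tau_0$, the residue theorem gives
$$g(w)=\frac{B(w)}{2\pi i}\oint\frac{h(\zeta)}{B(\zeta)}\,\frac{d\zeta}{w-\zeta}.$$
The contour is the boundary of the strip $|\operatorname{Im}\zeta|<\tau_-$, in which $h$ has Gaussian decay in quadratic mean. Convolution with $(x+it)^{-1}$, $t\ne0$, has norm $2\pi$ on $L^2(\mathbb R)$. Hence $\|g\|_{\tau_0}\le C\|h/B\|_{\tau_-}$. For $|y|\le\ell$, (4.1) and (4.7) now give
$$D_y(T)\le CN^2\ell e^{-\kappa_y}\int e^{-t^2+Cm(y)(1+|t|)^{3/2}}dt\le CN^2\ell\,e^{-\kappa_y+Cm(y)^4}.$$

On $\mathcal G$ we have $\kappa_y\ge c\sqrt\ell$ and $m^4\le\ell^{2/5}$, so $D_y(T)\le1$ for large $N$. All these estimates are uniform in $T$. Inserting this bound and (4.8) into (4.2) gives $s_N\ge ce^{-2\lambda}$. □

## 5. PARAMETRIC OPTIMAL DESIGNS IN $\mathbf H^p$, $1<p\le\infty$

Theorem 5.1 of Benhenni and Istas (1998) shows that fitting the coefficients to the covariance does not lower the maximal risk. Fitting the points as well divides it by a factor of order $\sqrt N$.

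THEOREM 5.1. *For every $1<p\le\infty$, $k_N\sim\rho_N$.*

*Proof.* The lower bound is Theorem 3.1. For a given $X$, the mean squared error of any random rule is at least $\inf_Tr(X,T)$, since the rule is independent of $X$. Theorem 3.2 therefore settles the case $p\ge2$.

For $p<2$, fix $X$ and $\varepsilon$, and put
$$u=\frac1p\log\Big(\varepsilon+\frac{|J|}\pi\sigma^p\Big)\quad\text{on }J .$$
Then $u\ge\log\varepsilon$. Jensen's inequality and (2.1) give $\int_Ju\le|J|\log(1+\varepsilon)\le\varepsilon|J|$. Moreover $\sigma e^{-u}\le(\pi/|J|)^{1/p}$, so
$$\int_J\sigma^2e^{-2u}\le\pi^{2/p}|J|^{1-2/p}.$$
Proposition 3.3 is uniform in $u$ and $X$. With (2.3), it gives $\limsup k_N/\rho_N\le(1+\varepsilon)e^{4\varepsilon}$. Let $\varepsilon\to0$. □

By Theorem 3.1 and Lemma 4.2, the same equivalent holds if arbitrary procedures depending on the law of $X$ are allowed. Comparison with Theorem 4.1 shows that ignorance of the covariance costs nothing asymptotically when $p\ge2$. When $1<p<2$ it costs a factor of order $N^{1/p-1/2}$.

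## 6. CONSTRUCTION OF OPTIMAL ESTIMATORS

The estimator is a randomly shifted trapezoidal rule in the variable $\Phi_v$. Its density of points is roughly triangular, as for good deterministic rules; see Trefethen, Nakatsukasa and Weideman (2021). Random shifts and random step sizes go back to Cranley and Patterson (1976) and Bakhvalov (1961). For integrands of finite smoothness they were combined by Goda, Kazashi and Suzuki (2024), and with a change of variable by Suzuki, Hyvönen and Karvonen (2024).

Here the density is perturbed independently on many blocks. This decorrelates the errors of distant blocks while keeping the total number of points almost constant. The law of the perturbation determines the asymptotic constant.

### 6.1. THE RANDOM PERTURBATION

LEMMA 6.1. *For each $\varepsilon>0$ there is a real random function $\xi$ on $\mathbb R$, bounded and Lipschitz with nonrandom constants, such that $t^{-1}\int_{-t}^t\xi\to0$ in probability as $t\to\infty$, and with the following property. If*
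$$\psi(x)=i\xi(x)+\frac2\pi\int_0^x\xi+\mathcal H\xi(x),$$
*then every nonrandom $F\in L^1(\mathbb R)$ satisfies*
$$\mathbb E\Big|\int Fe^{i\psi}\Big|^2\le(1+\varepsilon)\frac{2\pi^2}e\|F\|_2^2,\qquad\mathbb E\Big|\int Fe^{i\psi}\Big|^2\le C_\varepsilon\|F\|_p^2\quad(1<p\le2).$$

*Proof.* The probability density $2e^{2\eta-1}\mathbf 1_{\{\eta\le1/2\}}$ has mean zero. By truncating it far to the left, renormalizing, mollifying and recentring, we obtain a smooth density $f$ with mean zero, supported in some $[-K,K]$, such that
$$f(\eta)e^{-2\eta}\le(1+\varepsilon/2)\,2/e. \tag{6.1}$$

Let $\eta_j$, $j\in\mathbb Z$, be independent with density $f$. For a large number $\Lambda$, let $V$ be uniform on $[0,\Lambda]$ and independent of the $\eta_j$. Put
$$a_j(x)=(\mathbf 1_{[0,\Lambda]}*\mathbf 1_{[0,1]})(x-V-j\Lambda),\qquad\xi=\sum_j\eta_ja_j .$$
The $a_j$ are nonnegative, $1$-Lipschitz, and sum to $1$. So $\xi$ is stationary, bounded and Lipschitz. Its averages tend to zero by the law of large numbers.

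By stationarity,
$$\mathbb E\Big|\int Fe^{i\psi}\Big|^2=\iint F(x)\overline{F(x')}\,\Gamma_\Lambda(x-x')\,dx\,dx',\qquad\Gamma_\Lambda(t)=\mathbb E\,e^{i(\psi(t)-\overline{\psi(0)})}. \tag{6.2}$$
We claim that
$$|\Gamma_\Lambda(t)|\le C(1+|t|)^{-3/2} \tag{6.3}$$
for all large $\Lambda$. Here and in the rest of this proof, $C$ depends only on $f$.

Given $V$, we have $\psi(t)-\overline{\psi(0)}=\sum_j\eta_jz_j$, where
$$\operatorname{Im}z_j=a_j(t)+a_j(0),\qquad|\operatorname{Re}z_j|\ge\frac2\pi t_j-C,\qquad t_j=\Big|\int_0^ta_j\Big| .$$
The trivial bound and two integrations by parts give
$$\Big|\int f(\eta)e^{i\eta z_j}d\eta\Big|\le e^{K\operatorname{Im}z_j}\min\big(1,\,C(1+t_j)^{-2}\big).$$
With at most four exceptions, $t_j$ equals $0$ or $\Lambda$. For those indices the minimum is at most $(1+t_j)^{-3/2}$ once $\Lambda$ is large. Since $\sum\operatorname{Im}z_j=2$ and $\prod(1+t_j)\ge1+\sum t_j=1+|t|$, multiplication proves (6.3).

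Now fix $t$ and let $\Lambda\to\infty$. With probability tending to one, a single $a_j$ equals $1$ throughout $[-\sqrt\Lambda,\sqrt\Lambda]$. On that event $\mathcal H\xi(0)$ and $\mathcal H\xi(t)$ are uniformly $o(1)$. Hence
$$\Gamma_\Lambda(t)\to\Gamma(t)=\int f(\eta)e^{-2\eta}e^{2i\eta t/\pi}d\eta .$$
By (6.3) the convergence holds in $L^1$. The Fourier transforms therefore converge uniformly to
$$\int\Gamma(t)e^{-i\zeta t}dt=\pi^2f(\pi\zeta/2)e^{-\pi\zeta},$$
which is at most $(1+\varepsilon/2)2\pi^2/e$ by (6.1).

Fix $\Lambda$ large enough. The first inequality of the lemma follows from (6.2) and Plancherel's theorem. The second follows from Young's inequality, since $q\ge2$ and $\Gamma_\Lambda\in L^{q/2}$. □

### 6.2. THE ESTIMATOR AND ITS ERROR

*Proof of Proposition 3.3.* Take $\xi$ from Lemma 6.1, with $\varepsilon/2$ in place of $\varepsilon$. Put $J'=[-\ell-2b,\ell+2b]$ and
$$v_0=(\lambda-2\varepsilon-Q)_++\frac{b}{1+(|x|-\ell)^2/b^2}+u\mathbf 1_J,\qquad v=v_0+\xi\mathbf 1_{J'} .$$
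The first term of $v_0$ is at least $b/q-C$ for $|x|\le\ell-b$. The second is at least $b/5$ on the rest of $J'$. So, for large $N$,
$$\min(v_0,v)\ge cb\ \text{ on }J',\qquad\min(v_0,v)\ge(1+x^2)^{-1}\ \text{ on }\mathbb R. \tag{6.4}$$

Let $U$ be uniform on $[0,2\pi[$, with $U$, $\xi$ and $X$ independent. Define
$$\bar L_N(X)=2\pi\sum_{x\in\mathbb R:\ \Phi_v(x)\in U+2\pi\mathbb Z}\frac{\omega(x)Y(x)}{\Phi_v'(x)}. \tag{6.5}$$
This is a combination of the values $X(\tanh(x/2))$ with positive weights.

*The number of points.* By (2.2),
$$\int v\le\pi^2N-2\varepsilon\ell+O(b^2)+\int_{J'}\xi .$$
The event $\mathcal A=\{\int_{J'}\xi\le\varepsilon\ell\}$ has probability tending to one. On $\mathcal A$ we have $\int v\le\pi^2N$. Then $\Phi_v(\mathbb R)$ is an open interval of length at most $2\pi N$, and (6.5) has at most $N$ terms.

The rule of the proposition is (6.5) with $\xi$ conditioned on $\mathcal A$. Conditioning multiplies the mean squared error by at most $1/\mathbb P(\mathcal A)=1+o(1)$. This factor is absorbed in passing from $1+\varepsilon/2$ to $1+\varepsilon$, so it suffices to estimate the unconditioned error.

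*The error formula.* Fix $\xi$ and the path. The substitution $t=\Phi_v(x)$ shows that the real function $U\mapsto\bar L_N$ is integrable, with Fourier coefficients
$$\mathbb E_U\big[\bar L_Ne^{ikU}\big]=\int_{\mathbb R}\omega Ye^{ik\Phi_v}=:I_k .$$
Since $I_0=I(X)$, the rule is unbiased, also after conditioning. Parseval's identity gives
$$\mathbb E\big(I(X)-\bar L_N(X)\big)^2=2\sum_{k\ge1}\mathbb E|I_k|^2 . \tag{6.6}$$

For $k\ge1$, the factor $e^{ik\Phi_v}$ is bounded on the upper half of $S$, and the path of $X$ lies in $H^1$. Apply Cauchy's theorem on the upper half of the disc of radius $r$ and let $r\to1$. This gives
$$I_k=\int_{\mathbb R}\omega^+Y^+e^{ik\Phi_v^+},$$
where the integrand has modulus $|Y^+|e^{-Q-kv}$.

*Negligible terms.* We use Minkowski's inequality for the norm $(\sum_k\mathbb E|\cdot|^2)^{1/2}$. By (6.4) and Hölder's inequality, the integrals over $\mathbb R\setminus J$ contribute at most
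$$\int_{\mathbb R\setminus J}\frac{\sigma e^{-Q}}{(e^{2v}-1)^{1/2}}\le\int_{\mathbb R\setminus J}\sigma e^{-Q}(1+|x|)\,dx\le C\ell e^{-\lambda-b/q}.$$
On $J$ we have $Q+v\ge\lambda-C_\varepsilon$, and so
$$\int_J\sigma e^{-Q-v}\le C_\varepsilon\ell e^{-\lambda}. \tag{6.7}$$
Since $v\ge cb$ on $J$, the integrals over $J$ with $k\ge2$ contribute at most $C_\varepsilon\ell e^{-\lambda-cb}$.

*The main term.* Lemma 2.2(ii), applied to $\xi\mathbf 1_{J'}$, shows that on $J$
$$e^{i\Phi_v^+}=e^{i\alpha}\,e^{i\Phi_{v_0}^+}\,e^{i\psi}\,\big(1+O_\varepsilon(e^{-2b})\big),$$
where $\alpha$ is real and does not depend on $x$. By (6.7), the last factor changes the integral by at most $C_\varepsilon\ell e^{-\lambda-2b}$ in quadratic mean.

Put $F=\mathbf 1_J\,\omega^+Y^+e^{i\Phi_{v_0}^+}$. After decreasing $c$ to absorb the factors $\ell$, (6.6) gives
$$\Big(\mathbb E\big(I(X)-\bar L_N(X)\big)^2\Big)^{1/2}\le\Big(2\,\mathbb E\Big|\int Fe^{i\psi}\Big|^2\Big)^{1/2}+C_\varepsilon e^{-\lambda-cb}.$$
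The function $F$ is independent of $\xi$, and $|F|\le e^{2\varepsilon-\lambda-u}|Y^+|$ on $J$. The first inequality of Lemma 6.1, applied conditionally on $X$, proves (3.2).

For $p\le2$, Minkowski's inequality and (2.1) give
$$\mathbb E\|F\|_p^2\le C_\varepsilon e^{-2\lambda}\|\sigma\|_p^2\le C_\varepsilon e^{-2\lambda}.$$
The second inequality of Lemma 6.1 then proves the last assertion. □
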